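\documentclass[journal,9pt]{IEEEtran}

\usepackage{enumerate,cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{prb}{Problem}
\newtheorem{trm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\quat}{\mathbb{Q}}
\newcommand{\Rd}{\mathcal{R}_\delta}
\newcommand{\Rz}{\mathcal{R}_\zeta}
\DeclareMathOperator{\sgn}{sgn}

\title{Spacecraft Attitude Control with Exclusion Cones:\\ A Short Proof for the Explicit Reference Governor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the safety and convergence theorem of Nicotra, Liao-McPherson, Burlion and Kolmanovsky for a spacecraft with torque limits and well-separated exclusion cones. One differential inequality, for a difference of absolute values of two projections of the reference error, replaces the analysis of saddle points, of the discontinuity set and of limit cycles. The proof covers every Carath\'eodory solution that starts with an admissible auxiliary reference and a nonnegative safety margin, and it gives convergence to any constant target outside the influence regions of the cones. Three conventions of the original design are made explicit: the torque margin is two-sided, the destabilization term has a fixed orientation, and the target quaternion is signed so that the initial reference error is at most $\pi$. Examples show that the last two cannot be omitted.
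\end{abstract}

\section{Introduction}
A spacecraft that carries optical instruments has to turn without exposing them to the sun, and it has to do so with bounded torque. The admissible attitudes form a set with holes. This makes it difficult to guarantee that a feedback law reaches its target from every admissible starting point. The work closest to this paper falls into two groups: potential field methods and reference governors.

Potential field methods \cite{APF,LeeMesbahi} descend a function that is small at the target and large near the forbidden zones. Topology prevents a regular feedback from being globally stabilizing around obstacles \cite{SontagObstacles}. The usual guarantee is therefore almost global, as in the recent result \cite{Sawant} for spheres.

The Explicit Reference Governor (ERG) \cite{ERG_TAC,ERG_CSM} moves the reference of a stabilized system along a navigation field, at a speed that vanishes when safety is at risk. The ERG on SO(3) of \cite{Nakano23} uses a gradient field. Its event-triggered variant \cite{Nakano26} is shown to converge from almost all initial configurations.

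Nicotra, Liao-McPherson, Burlion and Kolmanovsky \cite{NLBK} add a discontinuous term to the gradient field, and their Theorem~1 asserts convergence with no exceptional set. Their proof classifies the saddle point of one cone by a perturbation expansion, studies the discontinuity set to exclude limit cycles, and passes to several cones. It then invokes the general theorem of \cite{ERG_CSM}, carried over from Euclidean space to quaternions. We know of no other proof.\footnote{All numbers and comments concerning \cite{NLBK} refer to its arXiv version.}

In this paper we prove the theorem directly, under the three conventions listed in the abstract. Compared with \cite{NLBK}, the proof (i) needs no linearization, stable manifold or limit cycle argument, (ii) treats all cones, and points on and off the discontinuity set, by a single inequality, and (iii) uses no result from ERG theory. It consists of Propositions~\ref{prp:Control}--\ref{prp:NF} and a few lines that join them. The remaining material is supplementary. Section~\ref{sec:Examples} shows that the printed statement fails without the two sign conventions, and that one step of the original saddle analysis is incorrect.

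The controller, the energy bound for the cones, the potential function and the invariance argument for the reference are taken from \cite{NLBK}. Proposition~\ref{prp:Control} is a case of the converging-input converging-state property \cite{SontagCICS}. Using the integral of the safety margin as a clock, and clipping the margin to prove safety, both appear in \cite{Nakano26}. To our knowledge the escape inequality \eqref{eq:Escape} is new. It is in the spirit of Chetaev's instability functions \cite{khalil}.

\section{Preliminaries}
Let $\quat$ be the unit quaternions, and let $q_R$, $q_I$ and $q^*$ be the real part, vector part and conjugate of $q$. Vectors of $\real^3$ are identified with imaginary quaternions, so that
\begin{equation}\label{eq:Product}
(wq)_R=-w^Tq_I,\qquad (wq)_I=q_Rw+w\times q_I .
\end{equation}
The product $wq$ is written $E(q)w$ in \cite{NLBK}. The map $R(q)e=qeq^*$ is the rotation by $2\arccos q_R$ about $q_I$, and
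\begin{equation}\label{eq:Rotation}
\dot q=wq\quad\Longrightarrow\quad \tfrac{d}{dt}R(q)e=2w\times R(q)e .
\end{equation}
The angle between two unit vectors is denoted by $\angle(\cdot,\cdot)$. Solutions are understood in the sense of Carath\'eodory \cite{Cortes}: they are locally absolutely continuous and satisfy the equations almost everywhere (a.e.), and all inputs are measurable.

Besides the Arzel\`a--Ascoli theorem and the basic theory of differential equations, we use two classical results.
\begin{itemize}
\item \emph{Nagumo's theorem} \cite{blanchini}. Let a compact set $K$ be defined by finitely many convex $C^1$ inequalities $c_j\leq0$, all of which are strict at some point. A locally Lipschitz vector field leaves $K$ forward invariant if $\dot c_j\leq0$ at every point of $K$ where $c_j=0$.
\item \emph{Barbalat's lemma} \cite{khalil}. A uniformly continuous function that is integrable on $[0,\infty)$ tends to zero.
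\end{itemize}

\section{Modeling and Problem Statement}
As in \cite{NLBK}, the attitude $q\in\quat$, angular velocity $\omega$ and torque $\tau$ obey\footnote{The proof is the same for the body-frame kinematics $2\dot q=q\omega$, with the error $\tilde q=v^*q$ in Section~\ref{sec:Control}.}
\begin{equation}\label{eq:Plant}
2\dot q=\omega q,\qquad J\dot\omega=-\omega\times J\omega+\tau,\qquad J=J^T>0 .
\end{equation}

\textbf{Actuator Saturation}: For given bounds $\tau_{\max,i}>0$, we require
\begin{equation}\label{eq:Sat}
|\tau_i|\leq\tau_{\max,i},\qquad i=1,2,3 .
\end{equation}

\textbf{Exclusion Cones}: Let $h$ be a forbidden direction, and let $e_1,\ldots,e_l$ be sensor axes with apertures $\psi_i>0$. These directions are unit vectors. We require
\begin{equation}\label{eq:Cones}
\theta(q):=\min_i\bigl\{\angle(h,R(q)e_i)-\psi_i\bigr\}\geq0 .
\end{equation}
The function $\theta$ is Lipschitz and $|\theta|<\pi$. Fix margins $0<\delta<\zeta$ and set $\Rd=\{\theta\geq\delta\}$ and $\Rz=\{\theta\geq\zeta\}$.

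\begin{ass}\label{ass:Cones}
We have $\psi_i+\zeta\leq\pi$ for all $i$, and $\angle(e_i,e_j)>\psi_i+\psi_j+2\zeta$ for all $i\neq j$.
\end{ass}

These are the sets and the assumption of \cite{NLBK}, which expresses them through cosines of angles tacitly taken in $[0,\pi]$. By the triangle inequality, at most one term in \eqref{eq:Cones} can be $\leq\zeta$. Hence the \emph{influence regions} of the cones, where these terms are $<\zeta$, are disjoint open sets.

\subsection{Problem Statement}
\begin{prb}
Show that the two-layer controller of \cite{NLBK}, recalled below, maintains \eqref{eq:Sat}--\eqref{eq:Cones} for every target $r(t)\in\quat$ and steers the spacecraft to every constant target $r\in\Rz$, when it starts from a safe state.
\end{prb}

\section{Control Layer}\label{sec:Control}
Given an auxiliary reference $v\in\quat$ and gains $k_P,k_D>0$, let $\tilde q=qv^*$ and
\begin{equation}\label{eq:PD}
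\tau=-k_P\tilde q_I-k_D\omega,\qquad V=2k_P(1-\tilde q_R)+\tfrac12\omega^TJ\omega .
\end{equation}
We call \eqref{eq:Plant}, \eqref{eq:PD} with constant $v$ the \emph{frozen system}. Along its solutions,
\begin{equation}\label{eq:Vdot}
\dot V=k_P\omega^T\tilde q_I+\omega^T\tau=-k_D\|\omega\|^2 .
\end{equation}

\begin{prp}\label{prp:Control}
Let $v(t)\to v_\infty$, and let a solution of \eqref{eq:Plant}, \eqref{eq:PD} satisfy $V\leq2k_P$ for all $t\geq0$. Then $V\to0$, that is, $(q,\omega)\to(v_\infty,0)$.
\end{prp}
\begin{proof}
Choose $t_j\to\infty$ with $V(t_j)\to\bar V:=\limsup V$. The translates $(q,\omega)(t_j+\cdot)$ are bounded and equi-Lipschitz on $[-1,0]$. A subsequence therefore converges to a solution of the system frozen at $v_\infty$. On this solution $V\leq\bar V$, with equality at the final time. By \eqref{eq:Vdot}, $V$ is constant and $\omega\equiv0$, so \eqref{eq:Plant} gives $\tilde q_I\equiv0$. Since $V\leq2k_P$ implies $\tilde q_R\geq0$, we get $\tilde q=1$ and $\bar V=0$.
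\end{proof}

\section{Navigation Layer}
The auxiliary reference evolves according to
\begin{equation}\label{eq:ERG}
\dot v=\Delta\,wv,
\end{equation}
where the scalar $\Delta$ is the \emph{dynamic safety margin} and $w\in\real^3$ is the \emph{navigation field}. A constant factor in \eqref{eq:ERG} can be absorbed into the gains of $\Delta$.

\subsection{Dynamic Safety Margin}
For gains $\kappa_e,\kappa_a,\kappa_\tau>0$, let
\begin{multline}\label{eq:DSM}
\Delta=\min\bigl\{\kappa_e(\Gamma_e-V),\ \kappa_a(\Gamma_a-V),\\
\kappa_\tau\min_i(\tau_{\max,i}-|\tau_i|)\bigr\}.
\end{multline}
Here $\Gamma_e=2k_P\bigl(1-\cos\frac{\theta(v)}2\bigr)<2k_P$. The level $\Gamma_a>0$ is any constant such that, for the frozen system at states satisfying \eqref{eq:Sat},
\begin{equation}\label{eq:Gamma}
V<\Gamma_a\ \text{ and }\ |\tau_i|=\tau_{\max,i}\quad\Longrightarrow\quad\tau_i\dot\tau_i\leq0 .
\end{equation}
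Every small enough $\Gamma_a$ qualifies, because $\tau\to0$ as $V\to0$.

\begin{rmk}
Condition \eqref{eq:Gamma} is the defining property \cite[(23)]{NLBK} of $\Gamma_a$, imposed on both signs of the torque. The formulas \cite[(21)--(22)]{NLBK} display only the upper bounds, and the second omits the factor $\frac12$ in $V$. We correct both, in agreement with the two-sided invariant set \cite[(24)]{NLBK}.
\end{rmk}

\begin{prp}\label{prp:DSM}
Let $w(t)$ be bounded and measurable. A solution of \eqref{eq:Plant}, \eqref{eq:PD}, \eqref{eq:ERG} with $\Delta(0)\geq0$ has $\Delta\geq0$ at all times. It satisfies \eqref{eq:Sat}--\eqref{eq:Cones} whenever $v\in\Rd$.
\end{prp}
\begin{proof}
First freeze $v$, and put $\Gamma=\min\{\Gamma_e,\Gamma_a\}<2k_P$. Let $K_c$ be the set of states satisfying \eqref{eq:Sat} and $V\leq c$, so that $K_\Gamma=\{\Delta\geq0\}$. In the coordinates $(\tilde q_I,\omega)$ on $\{\tilde q_R>0\}$, $V$ is convex and $\tau$ is linear, and both vanish at the origin. By \eqref{eq:Vdot}, \eqref{eq:Gamma} and Nagumo's theorem, $K_c$ is forward invariant for $0<c<\Gamma$. So is $K_\Gamma$, which is the closure of the union of these sets or, if $\Gamma=0$, an equilibrium.

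Now replace $\Delta$ by $\max\{\Delta,0\}$ in \eqref{eq:ERG}, keeping the same signal $w(t)$ and initial state. On an interval where $\Delta<0$, the modified system is frozen. By the first paragraph, no such interval can start from $\Delta=0$. The modified solution thus has $\Delta\geq0$ and also solves the original equations. These are locally Lipschitz in the state for the given $w(t)$, so the two solutions coincide.

Finally, $\Delta\geq0$ contains \eqref{eq:Sat}. For $v\in\Rd$, the bound $V\leq\Gamma_e$ gives $2\arccos\tilde q_R\leq\theta(v)$. Each sensor direction $R(q)e_i$ is then within $\theta(v)$ of $R(v)e_i$, which yields \eqref{eq:Cones}.
\end{proof}

\subsection{Navigation Field}
Write $f$ and $p$ for the real and vector parts of the reference error $vr^*$. Let $e$ be the sensor axis that attains $\theta(v)$, and put
\[
b=R(v)e,\quad \beta=\angle(h,b),\quad n=\frac{h\times b}{\sin\beta},
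\]
\[
\lambda=\max\Bigl\{\frac{\zeta-\theta(v)}{\zeta-\delta},0\Bigr\}.
\]
For a smoothing angle $\eta\in(0,\pi)$, the field is $w=\rho_r+\rho_e+\rho_d$, with the following terms.

\textbf{Attraction Term}: $\rho_r=-p/\max\{\|p\|,\sin\frac\eta2\}$.

\textbf{Repulsion Term}: $\rho_e=\lambda n$.

\textbf{Saddle Destabilization Term}: $\rho_d=\mu\varphi$, where $\mu=\max\{-\rho_r^T\rho_e,0\}$ and $\varphi$ is a unit vector orthogonal to $p$ and $n$.

\smallskip
The last two terms vanish when $\lambda=0$. At $b=h$, which is never reached, we may set $w=0$. In \cite{NLBK}, $\varphi$ is treated as unique and continuous wherever $p$ and $n$ are not parallel. Orthogonality determines it only up to sign, so this means that a sign $\sigma\in\{-1,1\}$ is fixed for each cone:
\begin{equation}\label{eq:Phi}
\varphi=\sigma\,\frac{p\times n}{\|p\times n\|}\qquad\text{if }p\times n\neq0 .
\end{equation}
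Where $p\times n=0$, the choice of $\varphi$ is arbitrary and may vary with time.

The potential in \cite{NLBK} is defined only for reference errors $2\arccos f\leq\pi$. Accordingly, of the two quaternions $\pm r$ that represent a constant target, we take one with
\begin{equation}\label{eq:Sign}
(v(0)r^*)_R\geq0 .
\end{equation}
This places no restriction on the attitudes themselves.

\begin{prp}\label{prp:NF}
Let Assumption~\ref{ass:Cones} and \eqref{eq:Phi} hold, and let $v$ solve \eqref{eq:ERG} with $v(0)\in\Rd$ and a continuous $\Delta(t)\geq0$. Then:
\begin{enumerate}[1.]
\item For any $r(t)$, the reference $v$ remains in $\Rd$;
\item If $r\in\Rz$ is constant and satisfies \eqref{eq:Sign}, and $\int_0^\infty\Delta\,dt=\infty$, then $v\to r$.
\end{enumerate}
\end{prp}
\begin{proof}
See Appendix~\ref{app:NF}.
\end{proof}

The idea is that $\rho_r+\rho_e$ tends to zero along every solution. Near a zero of this field other than $r$, the term $\rho_d$ then makes the bounded quantity $\sigma(|p^Tb|-|p^Th|)$ grow at a rate bounded away from zero, which cannot go on forever.

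\section{Main Result}
The following is \cite[Theorem~1]{NLBK} with its conventions spelled out. The restriction $\eta<\delta$ used in the original proof is not needed.

\begin{trm}\label{trm:Main}
Let Assumption~\ref{ass:Cones} hold. Consider \eqref{eq:Plant} with the control law \eqref{eq:PD} and the governor \eqref{eq:ERG}, using the margin \eqref{eq:DSM}--\eqref{eq:Gamma} and the field $w=\rho_r+\rho_e+\rho_d$ oriented by \eqref{eq:Phi}. Every Carath\'eodory solution on $[0,\infty)$ with $v(0)\in\Rd$ and $\Delta(0)\geq0$ has these properties:
\begin{enumerate}[1.]
\item For any target $r(t)$, it satisfies \eqref{eq:Sat} and \eqref{eq:Cones} at all times;
\item For any constant target $r\in\Rz$, signed as in \eqref{eq:Sign}, it satisfies $(q,\omega)\to(r,0)$.
\end{enumerate}
\end{trm}
\begin{proof}
Proposition~\ref{prp:DSM} gives $\Delta\geq0$, and Proposition~\ref{prp:NF} then gives $v\in\Rd$. Point~1 follows from Proposition~\ref{prp:DSM}. We also have $V\leq\Gamma_e<2k_P$.

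Suppose that $\int_0^\infty\Delta\,dt<\infty$. Since $w$ is bounded, $v$ converges, and Proposition~\ref{prp:Control} gives $V\to0$ and $\tau\to0$. As $\Gamma_e\geq2k_P(1-\cos\frac\delta2)$, formula \eqref{eq:DSM} yields $\liminf\Delta>0$, a contradiction. The integral is therefore infinite. Proposition~\ref{prp:NF} gives $v\to r$, and Proposition~\ref{prp:Control} gives $(q,\omega)\to(r,0)$.
\end{proof}

This completes the proof. The next two statements go beyond \cite{NLBK} and are not used in it. The first shows that the sign of $r$ almost never matters for the final attitude. The second shows that solutions exist despite the discontinuity of $w$.

\begin{cor}\label{cor:Sign}
In Point~2 of Theorem~\ref{trm:Main}, replace \eqref{eq:Sign} by the condition that $R(r)e_i\neq-h$ for all $i$. Then $(q,\omega)$ converges to $(r,0)$ or to $(-r,0)$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:Sign}.
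\end{proof}

\begin{prp}\label{prp:Exist}
In the setting of Point~2 of Theorem~\ref{trm:Main}, let $\psi_i+\zeta<\pi$ for all $i$. Then a solution on $[0,\infty)$ exists from every initial state allowed by the theorem.
\end{prp}
\begin{proof}
See Appendix~\ref{app:Exist}.
\end{proof}

\section{Examples}\label{sec:Examples}
Two examples show that \eqref{eq:Phi} and \eqref{eq:Sign} cannot be omitted. Take one cone with $h=e_1=\mathbf i$, $\psi_1=\zeta=10^\circ$, $\delta=5^\circ$ and $\eta=4^\circ$, and start at rest with $q=v$. Use the orthogonal coordinates $(\beta,x,y)$ defined by
\[
v=Ce^{\mathbf ix}+Se^{\mathbf iy}\mathbf j,\qquad C=\cos\tfrac\beta2,\quad S=\sin\tfrac\beta2 .
\]
Then $\Rd=\{\beta\geq15^\circ\}$, the vector $nv$ points along increasing $\beta$, and $\rho_rv$ points along the gradient of $f$. Recall that $q$ stays within the angle $\theta(v)$ of $v$.

\subsection{Sign of the Target}
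The state $q=v=-r$, $\omega=0$ is an equilibrium. Without \eqref{eq:Sign}, even convergence of the attitude can fail. Let $r=-\mathbf j$, so that $R(r)e_1=-h$ and $f=-S\cos y$. On the circle $\beta=15^\circ$, $y=0$ we have $\rho_r=-n$ and $\rho_e=n$, and $\varphi$ may be chosen tangent to the circle. Then $v$ never leaves the circle, and the sensor stays at least $160^\circ$ from its target direction.

\subsection{Sign of the Destabilization Term}
Let $r=(1-\mathbf j)/\sqrt2$, so that $\sqrt2f=C\cos x-S\cos y$. The field $\rho_r+\rho_e$ vanishes at the point $\bar v$ with $\beta=15^\circ$ and $x=y=0$, where $f>0$. Let primes denote derivatives with respect to $\int\Delta\,dt$. Near $\bar v$, the field $\rho_r+\rho_e$ contributes $O(|x|)$ to $x'$ and $O(|y|)$ to $y'$. The term $\rho_d$ preserves $\beta$ and $f$. It therefore moves $(x,y)$ along $\pm(S\sin y,C\sin x)$, at a speed bounded above and away from zero.

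Suppose that $\sigma$ were allowed to switch. Start in the cusp $x>0$, $|y|<x^2$, and reverse $\sigma$ whenever $|y|=x^2$. In the cusp, $x'=O(x)$, and $|y'|$ is bounded above and away from zero. Hence $v$ stays in the cusp, $x$ does not vanish in finite time, and the switches do not accumulate. On the part of the closed cusp in $\Rd$, the function $f$ has a strict local maximum at $\bar v$, and $f'=\|p\|(1-\mu)\geq0$ nearby. A solution that starts close enough to $\bar v$ thus stays close to it forever.

This example has two further consequences. First, $\varphi$ takes nearly opposite values on opposite sides of the curve $x=y=0$. So $\bar v$ is an equilibrium of the Filippov regularization \cite{Cortes}, and Theorem~\ref{trm:Main} does not extend to Filippov solutions. Second, the potential \eqref{eq:Potential} increases as one leaves $\bar v$ along the $x$ direction. The assertion in the proof of \cite[Proposition~2]{NLBK}, that it decreases in every direction orthogonal to $n$, is therefore incorrect. Our proof makes no use of the type of the saddle.

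\section{Conclusions}
We have proved the safety and convergence theorem of \cite{NLBK} for Carath\'eodory solutions, with a two-sided torque margin, a fixed orientation of the destabilization term and a normalized sign of the target. Safety follows from invariance of the frozen system. Convergence follows from one decreasing potential and one bounded function that increases wherever the reference could stall. An implementation should keep the orientation \eqref{eq:Phi} fixed, since orthogonality alone does not guarantee convergence.

\begin{thebibliography}{10}

\bibitem{APF}
O.~Khatib, ``Real-time obstacle avoidance for manipulators and mobile robots,'' in {\em Proc. IEEE International Conference on Robotics and Automation}, vol.~2, pp.~500--505, 1985.

\bibitem{LeeMesbahi}
U.~Lee and M.~Mesbahi, ``Feedback control for spacecraft reorientation under attitude constraints via convex potentials,'' {\em IEEE Transactions on Aerospace and Electronic Systems}, vol.~50, no.~4, pp.~2578--2592, 2014.

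\bibitem{SontagObstacles}
E.~D. Sontag, ``Stability and stabilization: Discontinuities and the effect of disturbances,'' arXiv:math/9902026, 1999.

\bibitem{Sawant}
M.~Sawant and A.~Tayebi, ``Dynamic constrained stabilization on the $n$-sphere (extended version),'' arXiv:2603.27382, 2026.

\bibitem{ERG_TAC}
E.~Garone and M.~M. Nicotra, ``Explicit reference governor for constrained nonlinear systems,'' {\em IEEE Transactions on Automatic Control}, vol.~61, no.~5, pp.~1379--1384, 2016.

\bibitem{ERG_CSM}
M.~M. Nicotra and E.~Garone, ``The explicit reference governor,'' {\em IEEE Control Systems Magazine}, vol.~38, no.~4, pp.~89--107, 2018.

\bibitem{Nakano23}
S.~Nakano, T.~W. Nguyen, E.~Garone, T.~Ibuki, and M.~Sampei, ``Explicit reference governor on SO(3) for torque and pointing constraint management,'' {\em Automatica}, vol.~155, art.~111103, 2023.

\bibitem{Nakano26}
S.~Nakano, M.~Suzuki, M.~Ohashi, N.~Chikami, and S.~Otabe, ``Periodic event-triggered explicit reference governor for constrained attitude control on SO(3),'' arXiv:2604.04041, 2026.

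\bibitem{NLBK}
M.~M. Nicotra, D.~Liao-McPherson, L.~Burlion, and I.~V. Kolmanovsky, ``Spacecraft attitude control with nonconvex constraints: An explicit reference governor approach,'' arXiv:1905.00387, 2019. Published in {\em IEEE Transactions on Automatic Control}, vol.~65, no.~8, pp.~3677--3684, 2020.

\bibitem{SontagCICS}
E.~D. Sontag, ``A remark on the converging-input converging-state property,'' arXiv:math/0205016, 2002.

\bibitem{khalil}
H.~K. Khalil, {\em Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{Cortes}
J.~Cort\'es, ``Discontinuous dynamical systems,'' {\em IEEE Control Systems Magazine}, vol.~28, no.~3, pp.~36--73, 2008.

\bibitem{blanchini}
F.~Blanchini, ``Set invariance in control,'' {\em Automatica}, vol.~35, no.~11, pp.~1747--1767, 1999.

\end{thebibliography}

\appendices

\section{Proof of Proposition \ref{prp:NF}}\label{app:NF}
\emph{Point 1.} Differentiating $\cos\beta=h^Tb$ with \eqref{eq:Rotation} gives $\dot\theta=\dot\beta=2\Delta\,n^Tw$ in each influence region. If $0<\theta\leq\delta$, then $n^Tw=\lambda+n^T\rho_r\geq0$, because $\lambda\geq1\geq\|\rho_r\|$. Hence $\theta$ cannot fall below $\delta$.

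\emph{Point 2.} Take $s=\int_0^t\Delta\in[0,\infty)$ as the time variable, with derivatives denoted by primes. Then $v$ is Lipschitz in $s$ and $v'=wv$ a.e. By \eqref{eq:Product} and \eqref{eq:Rotation},
\begin{equation}\label{eq:Kin}
f'=-p^Tw,\qquad p'=fw+w\times p,\qquad b'=2w\times b .
\end{equation}
For $f$ near zero we have $\|\rho_r\|=1\geq\lambda$, so $f'\geq\|p\|(1-\lambda)\geq0$. By \eqref{eq:Sign}, $v$ stays in the compact set $\mathcal K=\Rd\cap\{f\geq0\}$.

\smallskip
\emph{Step 1: The continuous field $g=\rho_r+\rho_e$ tends to zero.} The nonnegative potential
\begin{equation}\label{eq:Potential}
P=\int_f^1\frac{du}{\max\{\sqrt{1-u^2},\sin\frac\eta2\}}+\frac{\zeta-\delta}4\lambda^2
\end{equation}
satisfies $P'=-\rho_r^Tw-\rho_e^Tw=-\|g\|^2$, since $\rho_d\perp g$. Thus $\|g\|^2$ is integrable and uniformly continuous in $s$, and Barbalat's lemma gives $g\to0$.

\smallskip
\emph{Step 2: An inequality at the other zeros of $g$.} Let $\mathcal S$ be the set of zeros of $g$ in $\mathcal K\setminus\{r\}$. At such a point, $\lambda n=-\rho_r\neq0$. Hence $\mu=\lambda^2>0$ and
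\begin{equation}\label{eq:Parallel}
\theta\leq\zeta,\qquad f=\cos\tfrac\alpha2,\qquad p=\sin\tfrac\alpha2\;n,\qquad 0<\alpha\leq\pi .
\end{equation}
The vector $b$ is $h$ turned by $\beta$ about $n$. By \eqref{eq:Parallel}, $R(r)e=R(vr^*)^Tb$ is $b$ turned by $-\alpha$ about $n$. So $\angle(h,R(r)e)=|\alpha-\beta|$, and this is at least $\beta$ because $r\in\Rz$ and $\theta(v)\leq\zeta$. Therefore $\alpha\geq2\beta>2\delta$. It follows that the function
\[
\gamma:=f\cos\beta+p^T(h\times b)
\]
satisfies
\begin{equation}\label{eq:Gap}
\gamma=\cos(\tfrac\alpha2-\beta)>\cos\tfrac\alpha2=|f| .
\end{equation}
The bound $\alpha>2\delta$ also shows that $\mathcal S$ is compact and separated from $r$. By Step~1, either $v\to r$ or $\operatorname{dist}(v,\mathcal S)\to0$.

\smallskip
\emph{Step 3: The second alternative is impossible.} In that case $v$ eventually stays in a single influence region. Put $X=p^Th$ and $Y=p^Tb$. By \eqref{eq:Kin}, $X'=w^Ta_X$ and $Y'=w^Ta_Y$, where
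\[
a_X=fh+p\times h,\qquad a_Y=fb-p\times b .
\]
Note that $h^Ta_X=b^Ta_Y=f$ and $b^Ta_X=h^Ta_Y=\gamma$. Since $\varphi$ is a unit vector orthogonal to $n$, we can write $\sigma\varphi=Ah-Bb$ with $|A|+|B|\geq1$. Then
\begin{equation}\label{eq:XY}
\begin{aligned}
\sigma X'&=\mu(fA-\gamma B)+\sigma g^Ta_X,\\
\sigma Y'&=\mu(\gamma A-fB)+\sigma g^Ta_Y .
\end{aligned}
\end{equation}
We have $p\times(h\times b)=Yh-Xb$. So, by \eqref{eq:Phi}, $A$ has the sign of $Y$ when $Y\neq0$, and $B$ has the sign of $X$ when $X\neq0$. Moreover, the derivative of a Lipschitz function vanishes a.e.\ on its zero set. Consequently, whatever $\varphi$ is chosen where $p\times n=0$,
\[
|Y|'=\sgn(A)\,Y',\qquad |X|'=\sgn(B)\,X'\qquad\text{a.e.}
\]
Set $W=\sigma(|Y|-|X|)$. By \eqref{eq:XY}, the terms of $W'$ that contain $\mu$ add up to at least $\mu(\gamma-|f|)(|A|+|B|)$. Thus, a.e.\ where $\gamma\geq|f|$,
\begin{equation}\label{eq:Escape}
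W'\ \geq\ m:=\mu(\gamma-|f|)-|g^Ta_X|-|g^Ta_Y| .
\end{equation}
The functions $\gamma-|f|$ and $m$ are continuous in $v$, and by \eqref{eq:Gap} they are positive on the compact set $\mathcal S$. Hence $W'$ is eventually bounded below by a positive constant. This contradicts $|W|\leq1$, and so $v\to r$.\hfill$\square$

\section{Proof of Corollary \ref{cor:Sign}}\label{app:Sign}
It suffices to show that $v\to\pm r$. Step~1 does not use $f\geq0$, so $g\to0$. Let $\alpha=2\arccos f\in[0,2\pi]$ and $\beta_r=\angle(h,R(r)e)<\pi$. At a zero of $g$ other than $\pm r$, the argument of Step~2 gives $\mu>0$, $\beta<\beta_r$, $\gamma=\cos(\frac\alpha2-\beta)$ and
\[
\alpha=\beta+\beta_r\qquad\text{or}\qquad\alpha=\beta+2\pi-\beta_r .
\]
There are finitely many such zeros. Indeed, $n$ is one of the two unit normals to $h$ and $R(r)e$. In each of the two cases, $\lambda=\|\rho_r\|$ equates a nonconstant affine function of $\beta$ with a clipped sine, so it has finitely many solutions. Hence $v$ converges to a zero $\bar v$ of $g$. Suppose that $\bar v\neq\pm r$.

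In the first case, $\gamma=\cos\frac{\beta_r-\beta}2>|\cos\frac{\beta_r+\beta}2|=|f|$ at $\bar v$, and Step~3 gives a contradiction.

In the second case, $|\gamma|=|\cos\frac{\beta_r+\beta}2|<\cos\frac{\beta_r-\beta}2=|f|$ at $\bar v$. Near $\bar v$, with $u=p/\|p\|$,
\[
(\beta-\alpha)'=2(n-u)^Tw=2(\lambda+\|\rho_r\|)(1-n^Tu)\geq0 .
\]
The triangle inequality gives $\beta-\alpha\geq\beta_r-2\pi$, with equality at $\bar v$. A nondecreasing function that converges to one of its lower bounds is constant, so eventually $u=n$. Then $X=Y=0$, and $g$ is parallel to $n$ and hence orthogonal to $a_X$ and $a_Y$. Since $\mu>0$ and $\gamma^2\neq f^2$, equations \eqref{eq:XY} force $A=B=0$. This contradicts $\|\varphi\|=1$.\hfill$\square$

\section{Proof of Proposition \ref{prp:Exist}}\label{app:Exist}
It suffices to solve $v'=wv$ locally from each $v_0\in\mathcal K$. Since $\mathcal K$ is compact and invariant and $w$ is bounded, a maximal solution $v(s)$ is then global. Inserting it into \eqref{eq:PD} and adding $\dot s=\max\{\Delta,0\}$ gives a locally Lipschitz system for $(q,\omega,s)$. As in Proposition~\ref{prp:DSM}, its solution has $\Delta\geq0$, so it is global and solves the closed loop.

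The field $w$ is continuous at every point outside $\mathcal D=\{\mu>0,\ p\times n=0\}$. If $v_0\notin\overline{\mathcal D}$, Peano's theorem applies. If $v_0=r$, take the constant solution. Otherwise \eqref{eq:Parallel} holds at $v_0$, and by Step~2 we can work in a neighborhood where $\gamma>|f|$. There $X=Y=0$ on $\overline{\mathcal D}$. Also $m>0$ on $\mathcal D$, because $g$ is parallel to $n$ at such points.

For $\varepsilon>0$, build an approximate solution as follows. Follow the equation until $\overline{\mathcal D}$ is reached. Then, for a time $\varepsilon$, substitute $\varphi=h$ if $\sigma=1$ or $\varphi=b$ if $\sigma=-1$, and repeat. Each substitution starts from $X=Y=0$, so integrating \eqref{eq:XY} shows that $W$ gains at least $\int m\,ds$ during it. Between substitutions, \eqref{eq:Escape} holds. On any time interval, $W$ therefore gains at least $\int m\,ds-O(\varepsilon)$.

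As $\varepsilon\to0$, a subsequence converges uniformly on a fixed short interval to a Lipschitz curve with $W'\geq m$ a.e. Since $W=0<m$ on $\mathcal D$, this curve spends zero time in $\mathcal D$. At any other time, either $\mu=0$, so that the term $\mu\varphi$ of the approximations tends to zero, or the curve is outside $\overline{\mathcal D}$, so that no substitution is active for small $\varepsilon$. In both cases the approximate velocities converge to $wv$. By dominated convergence, the limit solves $v'=wv$.\hfill$\square$

\end{document}
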